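\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pis}{\Pi_{\mathcal{S}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\io}{\mathcal{O}}
\newcommand{\Gh}{\widehat{G}}

\title{A short proof of local convergence\\ for a low rank ODE in spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of a spectral clustering can be measured by the smallest change of the edge weights that closes a spectral gap of the graph Laplacian. To compute it, Guglielmi and Sicilia (2023) replace a gradient system by an ODE for symmetric rank-4 matrices. For simple eigenvalues and under non-degeneracy conditions, they prove that the stationary points of the two equations correspond. They also prove that the rank-4 ODE converges locally to strong minima, exponentially and with a decreasing gap, if the projection of the rank-4 manifold onto the pattern of the graph is a diffeomorphism onto its image. We derive both theorems from one algebraic identity, which says that the error of the low rank projection is quadratic in the velocity of the solution. In place of the diffeomorphism, the proof needs injectivity on a single tangent space. As a supplement we show that, if the graph has $n$ vertices and its pattern has at least $4n$ entries, local exponential convergence holds without this injectivity.
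\end{abstract}

\section{Introduction}

Spectral clustering splits a weighted graph into $k$ groups by means of the first $k$ eigenvectors of its Laplacian. The outcome is ambiguous when the $k$-th and $(k+1)$-st eigenvalues coincide, so the distance from a graph with this defect is a natural measure of stability \cite{AEGL}. The main step in computing such a distance is to minimize the spectral gap over the perturbations of the weights that have a given norm.

Guglielmi and Sicilia \cite{GS} perform this step by integrating an ODE on the symmetric matrices of rank 4. Their theoretical result has two parts: the stationary points of this ODE correspond to those of the full gradient system \cite[Theorem 4.3]{GS}, and the solutions converge locally to strong minima \cite[Theorem 4.5]{GS}. The proofs follow the rank-1 analysis of Guglielmi, Lubich and Sicilia \cite{GLS}. The first part comes from a comparison of ranges. The second rests on a separate estimate: at distance $\delta$ from a stationary point, the low rank projection changes the gradient by $\io(\delta^2)$ \cite[Lemma 4.4]{GS}. This is proved by choosing paths of matrices, factorizing them smoothly, differentiating eigenvectors through group inverses and cancelling terms in a first order expansion with seventeen summands. The recent accounts \cite[Section 2.1]{GGPS} and \cite[Section 7]{NP} refer to the rank-1 version of the same estimate \cite[Lemma 4.5]{GLS}.

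In this note both steps are replaced by an exact formula for the projection error, which is quadratic in the velocity $\dot Y$ (Lemma \ref{lem_key}). Setting $\dot Y=0$ identifies the stationary points, and taking norms gives the estimate. Since the error is compared with the velocity rather than with a distance, the monotonicity of the gap then follows without any use of the Hessian.

The linear algebra involved is classical. It is the vanishing of a Schur complement \cite{Gut}, which also underlies the orthographic retraction on fixed rank matrices \cite{AM}. A related quadratic bound, in terms of distances, is \cite[Lemma 4.1]{WCCL}. Our contribution is to observe that the off-diagonal block in this Schur complement is, up to sign, a block of $\dot Y$. We keep from \cite{GLS,GS} the easy direction of the correspondence and the use of the squared distance as a Lyapunov function, and we prove these steps again. No result of those papers is assumed.

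Section \ref{sec_grad} sets up the gradient system. Section \ref{sec_low} contains the identity and the complete proofs of the two theorems. Section \ref{sec_pattern} is a supplement on the assumption made on the pattern.

\section{The gradient system}\label{sec_grad}

Let $\mathscr{G}=(\mathscr{V},\mathscr{E},W)$ be an undirected weighted graph with $n$ vertices. Let $\mathcal{S}$ be the space of real $n\times n$ matrices that vanish outside the pattern $\mathscr{E}\subseteq\mathscr{V}\times\mathscr{V}$, let $\cE$ be its subspace of symmetric matrices, which contains $W$, and let $\cE_1$ be the unit sphere of $\cE$. Norms and inner products are those of Frobenius. The orthogonal projection $\Pis$ onto $\mathcal{S}$ erases the entries outside the pattern, and it preserves symmetry.

Fix $\varepsilon>0$ and $k\in\{2,\dots,n-1\}$, and put $L(Z)=\operatorname{diag}(Z\one)-Z$, where $\one=(1,\dots,1)^T$. For $E\in\cE$, let $\lambda$ and $\mu$ be the $(k+1)$-st and the $k$-th smallest eigenvalues of $L(W+\varepsilon E)$, with unit eigenvectors $x$ and $y$, and let $z_i=x_i^2-y_i^2$. We define
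\[
 F(E)=\lambda-\mu,\qquad R(E)=\frac{z\one^T+\one z^T}{2}-xx^T+yy^T,\qquad G(E)=\Pis R(E).
\]
The matrix $R$ is symmetric and has rank at most 4. A star denotes evaluation at a stationary point. At every stationary point considered below we adopt the standing assumptions of \cite[Lemma 3.1 and Remark 3]{GS}:
\begin{equation}\label{standing}
 \lambda \text{ and } \mu \text{ are simple},\qquad \operatorname{rank}R=4.
\end{equation}
The second one is used only in part 1 of Theorem \ref{thm_stat}.

The next lemma is known, see \cite{AEGL,GS}. Its last step is the argument of \cite[Theorem 2.4]{GS2}.

\begin{lem}\label{lem_grad}
Near any point of $\cE$ at which $\lambda$ and $\mu$ are simple, $F$ and $R$ are smooth, the gradient of $F$ in $\cE$ is $\varepsilon G$, and $G\neq0$.
\end{lem}

\begin{proof}
A simple eigenvalue of a symmetric matrix and its eigenprojector $xx^T$ depend smoothly on the matrix, and the derivative of the eigenvalue in a direction $B$ is $x^TBx$ \cite[Chapter II]{Kato}. Since $z$ is the diagonal of $xx^T-yy^T$, the maps $F$ and $R$ are smooth. For $Z\in\cE$ we have
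\[
 x^TL(Z)x-y^TL(Z)y=z^TZ\one-x^TZx+y^TZy=\langle R,Z\rangle=\langle G,Z\rangle,
\]
which gives the gradient. The choice $Z=W+\varepsilon E$ gives $\langle G,Z\rangle=\lambda-\mu>0$, so $G\neq0$.
\end{proof}

Up to the factor $\varepsilon$, the gradient system of $F$ on the sphere $\cE_1$ is therefore
\begin{equation}\label{odeE}
 \dot E=-\Gh(E),\qquad \Gh(E)=G(E)-\langle G(E),E\rangle E.
\end{equation}
A stationary point $E_\star\in\cE_1$ is a \emph{strong local minimum} if the Hessian of $F|_{\cE_1}$ is positive definite there. If $H$ is the derivative of $\Gh$ at $E_\star$, this means that for some $\alpha>0$
\begin{equation}\label{strong}
 \langle Z,HZ\rangle\geq\alpha\|Z\|^2\qquad\text{for all } Z\in\cE \text{ with } \langle Z,E_\star\rangle=0.
\end{equation}

\section{The rank-4 equation}\label{sec_low}

\subsection{An identity for the projection error}

The symmetric matrices of rank 4 form an embedded manifold $\cM$. We write $Y\in\cM$ as $Y=USU^T$, where $U\in\R^{n\times4}$ has orthonormal columns and $S$ is invertible. The orthogonal projector $Q=I-UU^T$ onto $\ker Y$ depends smoothly on $Y$. The tangent space $\cT_Y\cM$ consists of the symmetric $Z$ with $QZQ=0$, and the orthogonal projection of a symmetric $Z$ onto it is $P_YZ=Z-QZQ$ (see \cite[Chapter 5]{HM} and \cite{KL}). The equation of \cite{GS} is
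\begin{equation}\label{odeY}
 \dot Y=-P_YR+\eta Y,\qquad E=\Pis Y,\quad R=R(E),\quad \eta=\langle P_YR,E\rangle.
\end{equation}
We use $\dot Y$ also for the value of the right-hand side at a single point $Y$, and we put $\dot E=\Pis\dot Y$.

If $\|E\|=1$, then $\langle Y,E\rangle=1$, so $\langle \dot E,E\rangle=\langle \dot Y,E\rangle=0$. Hence the vector field \eqref{odeY} is tangent to the smooth hypersurface
\[
 \cN=\{Y\in\cM:\ \|\Pis Y\|=1\}
\]
of $\cM$. As in \cite[Proposition 4.1 and Lemma 4.4]{GS}, this is the phase space: initial values are taken in $\cN$, and the solutions remain there.

The whole analysis depends on the following formula for the \emph{projection error}
\[
 K=R-P_YR=QRQ.
\]

\begin{lem}\label{lem_key}
If $Y=USU^T\in\cM$ and $U^TRU$ is invertible, then
\begin{equation}\label{key}
 K=(Q\dot YU)\,(U^TRU)^{-1}\,(Q\dot YU)^T.
\end{equation}
\end{lem}

\begin{proof}
The four columns of $RU$ are independent and $\operatorname{rank}R\leq4$, so $R=RUX$ for some matrix $X$. Multiplying on the left by $U^T$ determines $X$ and gives $R=RU(U^TRU)^{-1}U^TR$. Now multiply by $Q$ on both sides. Since $\dot Y=-R+QRQ+\eta Y$, $QU=0$ and $QY=0$, we have $QRU=-Q\dot YU$, and \eqref{key} follows.
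\end{proof}

\subsection{Correspondence of the stationary points}

The case $\dot Y=0$ of the identity yields \cite[Theorem 4.3]{GS}.

\begin{thm}\label{thm_stat}
Under the assumptions \eqref{standing}, the following hold.
\begin{enumerate}
 \item Every stationary point $E_\star\in\cE_1$ of \eqref{odeE} is the projection $\Pis Y_\star$ of a stationary point $Y_\star\in\cN$ of \eqref{odeY}.
 \item If $Y_\star\in\cN$ is stationary for \eqref{odeY} and $P_{Y_\star}R_\star\neq0$, then
 \begin{equation}\label{stat}
  R_\star=P_{Y_\star}R_\star=\nu Y_\star\qquad\text{for some real }\nu\neq0,
 \end{equation}
 and $E_\star=\Pis Y_\star$ is stationary for \eqref{odeE}.
\end{enumerate}
\end{thm}

\begin{proof}
1. We have $G_\star=\nu E_\star$, where $\nu\neq0$ by Lemma \ref{lem_grad}. The matrix $Y_\star=R_\star/\nu$ has rank 4 and projects to $E_\star$. At this point $P_{Y_\star}R_\star=\nu Y_\star$ and $\eta=\nu$, so $\dot Y=0$.

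2. Stationarity gives $P_{Y_\star}R_\star=\nu Y_\star$ with $\nu=\eta_\star\neq0$. Thus $U_\star^TR_\star U_\star=\nu S_\star$ is invertible, and \eqref{key} gives $K=0$. This proves \eqref{stat}. Applying $\Pis$ we get $G_\star=\nu E_\star$, so $\Gh(E_\star)=0$.
\end{proof}

\subsection{Monotonicity and local convergence}

The case of small $\dot Y$ yields \cite[Theorem 4.5]{GS}. In that statement $\Pis$ is a diffeomorphism of the rank-4 manifold onto its image. Its differential, which is $\Pis$ itself, is then injective on every tangent space. We require this at one point only.

\begin{thm}\label{thm_conv}
Let $Y_\star\in\cN$ be a stationary point of \eqref{odeY} that satisfies \eqref{standing} and $P_{Y_\star}R_\star\neq0$. Assume that $\Pis$ is injective on $\cT_{Y_\star}\cM$.
\begin{enumerate}
 \item In a neighbourhood of $Y_\star$ in $\cN$, the solutions of \eqref{odeY} satisfy $\frac{d}{dt}F(E)\leq-\frac{\varepsilon}{2}\|\dot E\|^2$.
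 \item Let moreover $E_\star=\Pis Y_\star$ be a strong local minimum. Then every solution that starts in $\cN$ close enough to $Y_\star$ exists for all $t\geq0$ and tends to $Y_\star$ exponentially, while $F(\Pis Y(t))$ decreases monotonically and tends to $F(E_\star)$ exponentially.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\delta=\|Y-Y_\star\|$ and $\rho=\|E-E_\star\|\leq\delta$. All estimates refer to $Y\in\cN$ near $Y_\star$.

The smallest singular value of $U^TRU$ is the fourth singular value of $(I-Q)R(I-Q)$. The latter matrix is continuous in $Y$ and equals $\nu Y_\star$ at $Y_\star$, so $(U^TRU)^{-1}$ is bounded. Since the vector field is smooth and vanishes at $Y_\star$, Lemma \ref{lem_key} gives
\begin{equation}\label{Kbound}
 K=\io(\|\dot Y\|^2)=\io(\delta^2).
\end{equation}
By hypothesis $\Pis|_{\cM}$ is an immersion at $Y_\star$, so by the inverse function theorem it has a smooth local left inverse, defined on a ball of $\cE$ around $E_\star$. If $\kappa\geq1$ bounds the derivative of this inverse, then
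\begin{equation}\label{lip}
 \|\dot Y\|\leq\kappa\|\dot E\|,\qquad \delta\leq\kappa\rho.
\end{equation}

1. We have $R=-\dot Y+\eta Y+K$, together with $\langle\dot Y,\dot E\rangle=\|\dot E\|^2$ and $\langle Y,\dot E\rangle=\langle E,\dot E\rangle=0$. By Lemma \ref{lem_grad}, \eqref{Kbound} and \eqref{lip},
\[
 \frac1\varepsilon\frac{d}{dt}F(E)=\langle R,\dot E\rangle=-\|\dot E\|^2+\langle K,\dot E\rangle=-\|\dot E\|^2+\io(\|\dot E\|^3).
\]
The claim follows because $\dot E\to0$ as $Y\to Y_\star$.

2. Projecting \eqref{odeY} and using \eqref{Kbound} and $\Gh(E_\star)=0$, we obtain
\[
 \dot E=-\Gh(E)+\Pis K-\langle K,E\rangle E=-H(E-E_\star)+\io(\delta^2).
\]
As $E$ and $E_\star$ have unit norm, the component of $E-E_\star$ along $E_\star$ is $-\rho^2/2$. Hence \eqref{strong} gives
\begin{equation}\label{lyap}
 \frac12\frac{d}{dt}\rho^2=\langle E-E_\star,\dot E\rangle\leq-\alpha\rho^2+\io(\delta^3).
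\end{equation}
By \eqref{lip}, the right-hand side is at most $-\alpha\rho^2/2$ on a ball $\{Y\in\cN:\delta\leq r\}$. We take $r$ so small that this ball is compact and that part 1 applies on it. As long as the solution stays in the ball,
\[
 \delta(t)\leq\kappa\rho(t)\leq\kappa e^{-\alpha t/2}\delta(0).
\]
If $\delta(0)<r/\kappa$, the solution never reaches the boundary of the ball, so it exists and satisfies this bound for all $t\geq0$. Finally, $F(E(t))$ decreases by part 1, and it converges exponentially because $F$ is Lipschitz near $E_\star$.
\end{proof}

This completes the proof of the two theorems of \cite{GS}. Note that part 1 of Theorem \ref{thm_conv} also covers saddle points and degenerate minima.

\section{The assumption on the pattern}\label{sec_pattern}

This section is not needed for the results above. We first explain why it matters that the proof uses only a local form of the diffeomorphism assumption.

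\begin{rem}\label{rem_global}
Read globally, that assumption holds only for the full pattern $\mathscr{E}=\mathscr{V}\times\mathscr{V}$. Indeed, let $(i,j)\notin\mathscr{E}$ and let $D$ be a diagonal matrix of rank 4 with $d_{ii}d_{jj}\neq0$. For small $s$ the matrices $D+s(e_ie_j^T+e_je_i^T)$ lie in $\cM$, and they all have the same projection.

Injectivity on $\cT_Y\cM$ is less restrictive. For example, it holds for the complete graph without loops whenever all rows of $U$ have squared norm below $1/2$. In that case $\|P_YZ\|^2\leq2\|ZU\|^2<\|Z\|^2$ for every diagonal $Z\neq0$, so no such $Z$ is tangent.
\end{rem}

For convergence alone, even the local condition can be dropped when the pattern has at least $4n$ entries. This includes the range in which \cite{GS} recommends the rank-4 equation. We do not claim monotonicity in this generality.

\begin{thm}\label{thm_free}
Suppose that $|\mathscr{E}|\geq4n$. Let $Y_\star\in\cN$ be a stationary point of \eqref{odeY} that satisfies \eqref{standing} and $P_{Y_\star}R_\star\neq0$, and let $E_\star=\Pis Y_\star$ be a strong local minimum. Then, for $Y(0)\in\cN$ close enough to $Y_\star$, the solution exists for all $t\geq0$, and $Y(t)\to Y_\star$ and $F(\Pis Y(t))\to F(E_\star)$ exponentially.
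\end{thm}

\begin{proof}
We first show that the number $\nu$ in \eqref{stat} satisfies $\nu\leq-\alpha$. Since $\one^TL(Z)=0$ for $Z\in\cE$, the conditions
\[
 L(Z)x_\star=L(Z)y_\star=0,\qquad\langle Z,E_\star\rangle=0
\]
amount to at most $2n-1$ linear equations. As $\dim\cE\geq|\mathscr{E}|/2\geq2n$, they have a solution $Z\neq0$ in $\cE$. For small $s$, the two simple eigenpairs at $E_\star+sZ$ are the same as at $E_\star$. Thus $G(E_\star+sZ)=\nu E_\star$ and $\Gh(E_\star+sZ)=-\nu sZ$. It follows that $HZ=-\nu Z$, and \eqref{strong} gives $\nu\leq-\alpha$.

The estimates \eqref{Kbound} and \eqref{lyap} were obtained without injectivity. From \eqref{Kbound} and $R-R_\star=\io(\rho)$ we get $\eta-\nu=\io(\rho+\delta^2)$, and then \eqref{stat} gives
\[
 \dot Y=\nu(Y-Y_\star)-(R-R_\star)+K+(\eta-\nu)Y=\nu(Y-Y_\star)+\io(\rho+\delta^2).
\]
Hence, for some $C>0$ and $M=C^2/(2\alpha^2)$,
\[
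 \frac12\frac{d}{dt}\delta^2\leq-\alpha\delta^2+C\delta\rho+\io(\delta^3)\leq-\frac{\alpha}{2}\delta^2+M\alpha\rho^2+\io(\delta^3).
\]
Adding $M$ times \eqref{lyap} shows that $V=\delta^2+M\rho^2$ satisfies $\dot V\leq-\alpha\delta^2/2$ near $Y_\star$. Since $\delta^2\leq V\leq(1+M)\delta^2$, we obtain
\[
 \delta(t)^2\leq(1+M)\,e^{-\alpha t/(2+2M)}\,\delta(0)^2
\]
as long as the solution stays in a small compact ball, and we conclude as in Theorem \ref{thm_conv}.
\end{proof}

\begin{rem}
The functional $F$ is locally constant on the line $E_\star+sZ$ used in this proof. So for $|\mathscr{E}|\geq4n$, and in particular for the full pattern, the unconstrained Hessian of $F$ is never positive definite on the tangent space of the sphere. A strong minimum must therefore be understood as in \eqref{strong}, which is also how the notion is used in the proof of \cite[Theorem 4.5]{GS}.
\end{rem}

\end{document}
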